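\documentclass[aps,onecolumn,amsmath,amssymb,longbibliography]{revtex4-2}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Vs}{V_\mathrm{self}}
\newcommand{\Ve}{V_\mathrm{ext}}
\newcommand{\Ne}{N_\mathrm{ext}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Paying for the Clock: Sharp High-Accuracy Limits for Self-Timed Localisation Against a Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accurately can a swimmer hold its position in a flow if nothing tells it the time? The optimal protocols found by Welker and Pietzonka rely on an external clock whose cost is not counted. We optimise instead over all self-timed swimmers, modelled as finite Markov networks with constant rates, two-way transitions and an arbitrary initial state, and we count all the entropy $W$ they produce. For a smooth, spatially uniform flow $u(t)$ known in advance, the least mean squared deviation $V$ from the target over a unit time is asymptotic to $(2/W)[\int_0^1\dd t\,(\int_t^1u^2)^{1/2}]^2$ at large $W$. If the flow does not vanish at the final time, we also find the exact next term. Both terms are attained by a wind-up swimmer, which relaxes towards equilibrium with its displacement tightly coupled to its internal state. At high accuracy it needs less work than the best externally timed protocol for velocity and diffusivity if the flow slows down monotonically, and more if the flow speeds up. In a constant flow the two tie at leading order, and the self-timed swimmer wins at the next. For $u=1$ we also prove $V\geq1/(3W+12)$ at every budget.
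\end{abstract}

\maketitle

\noindent\textit{Introduction -} A wind-up toy boat follows a schedule without consulting a watch. The state of its spring decides how hard it paddles and when it stops. A microscopic swimmer released into a flow has to work in the same way, unless somebody sends it a time signal. Its spring is noisy, however, and one supply of free energy must pay for both propulsion and timekeeping. In this letter we determine how well such a swimmer can stay near a target when its budget is large. One might expect the loss of the time signal to be a handicap. In a constant or decaying flow, the best self-timed swimmer in fact outperforms every preprogrammed protocol for velocity and diffusivity.

The question comes from the work of Welker and Pietzonka~\cite{WP}, who found the trade-off between work and accuracy for a Brownian swimmer in a constant flow. Their optimal velocity and diffusivity are prescribed functions of time, so executing them takes a perfect clock that lies outside the energy balance. Such a clock is a substantial resource: external periodic driving can make a Markov network arbitrarily precise at arbitrarily small dissipation~\cite{BSclock}. It is therefore natural to ask what becomes of the trade-off when the swimmer may have any internal machinery, but has to run that machinery by itself.

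For precision, bounds of this generality are provided by the thermodynamic uncertainty relation~\cite{BS,Gingrich,PRS,HG}. Closest to our setting are its extension to arbitrary initial states by Liu, Gong and Ueda~\cite{LGU} (see also Ref.~\cite{DG}) and the related bound on the temporal Fisher information~\cite{NH}. They constrain fluctuations at one final time. Accuracy involves the bias as well, at all times at once, and so requires finding the best way to spread the dissipation over the interval.

Other related work treats different resources. Trade-offs between dissipation and tracking error are known for externally driven particles~\cite{Proesmans} and for active particles that sense and steer~\cite{Cocconi}. The cost of an autonomous controller has been included in bounds for thermodynamic cycles~\cite{BM}. Markov clocks have been optimised for long-time precision under kinetic constraints~\cite{Prech} and for information about a finite time interval under memory constraints~\cite{Robu}.

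We first derive a cost--accuracy inequality for all finite Markov networks with constant rates, valid at every budget. For large budgets and smooth uniform flows we show that it is sharp at leading order. When the final flow speed is non-zero, we also determine the second term of the optimal trade-off. That term settles the comparison with Ref.~\cite{WP}, because in a constant flow the leading terms coincide.

\bigskip
\noindent\textit{Model -} A spatially uniform flow with velocity $-u(t)$ acts during $0\leq t\leq1$, and energies are measured in units of $k_\mathrm{B}T$. Throughout, $u$ is twice continuously differentiable, not identically zero, and known to the designer of the swimmer. In the frame of the fluid, the target moves along $y(t)=\int_0^t\dd t'\,u(t')$. Let $X_t$ be the position of the swimmer in that frame, $\bar x=\av{X_t}-y$ its mean deviation, and $v=u+\dot{\bar x}$ its mean swim velocity. Following Ref.~\cite{WP}, the inaccuracy is
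\begin{equation}
V=\int_0^1\dd t\,\av{(X_t-y(t))^2}=\int_0^1\dd t\,\big[\Var X_t+\bar x(t)^2\big].
\end{equation}

An \textit{externally timed} swimmer is the one of Ref.~\cite{WP}. It obeys $\dd X_t=v(t)\,\dd t+\sqrt{2D(t)}\,\dd B_t$, where $B_t$ is a Brownian motion and $X_0$, $v(t)$ and $D(t)$ are chosen in advance. Its cost is $W=\int_0^1\dd t\,v^2/D$, with $0/0=0$.

A \textit{self-timed} swimmer has an internal state $S_t$ that performs a Markov jump process on a finite network. Each transition $e$ starts from a state $i(e)$, has a constant rate $k_e>0$, and displaces the swimmer by $d_e$ relative to the fluid. It has a distinct reverse transition $\bar e$ with $d_{\bar e}=-d_e$. Several transitions may join the same two states. A transition may also leave the state unchanged, which describes slip that the swimmer does not register. The initial pair $(S_0,X_0)$ has any distribution with $\av{X_0^2}<\infty$. The rates depend neither on time nor on the distance to the target.

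Write $p_i(t)$ for the state probabilities and $\dot p=pK$ for the master equation. We discard states that are never visited, so that $p_i(t)>0$ for $t>0$. With the fluxes $J_e=k_ep_{i(e)}$, the cost is the total entropy production,
\begin{equation}\label{eq:cost}
W=\int_0^1\dd t\,\sigma(t),\qquad \sigma=\sum_eJ_e\ln\frac{J_e}{J_{\bar e}}.
\end{equation}
It is the free energy consumed by all parts of the swimmer, including any clock or memory. In terms of the Shannon entropy $H$, it splits into heat and entropy change,
\begin{equation}\label{eq:heat}
W=\int_0^1\dd t\sum_eJ_e\ln\frac{k_e}{k_{\bar e}}+H(S_1)-H(S_0).
\end{equation}

The Pareto fronts $\Ve(W)$ and $\Vs(W)$ are the infima of $V$ over swimmers of each type with cost at most $W$. No restriction is placed on the number of states, the rates or the step lengths.

\bigskip
\noindent\textit{Bound for Every Budget -} Our starting point is a time-resolved uncertainty relation. Let $I(t)=\sum_i\dot p_i^2/p_i$ be the temporal Fisher information. For every self-timed swimmer and every Lipschitz function $\psi$ on $[0,t]$ with $\psi(0)=0$,
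\begin{equation}\label{eq:tur}
\psi(t)^2v(t)^2\leq Q(t)\Var X_t,\qquad \psi(t)^2I(t)\leq Q(t),\qquad\text{where}\quad Q(t)=\frac12\int_0^t\dd t'\,\dot\psi^2\sigma.
\end{equation}
The choice $\psi(t')=t'$ gives the bounds of Refs.~\cite{LGU,NH}. The proof in Appendix~\ref{app:tur} is their argument with a non-uniform rescaling of time. We combine it with an integration by parts, as in the van Trees inequality of statistics~\cite{GL}.

\begin{theorem}\label{thm:all}
Let $\psi\in C^1[0,1)$ and $\omega\in C[0,1]$ satisfy $\psi(0)=0$ and $\dot\psi(t)^2\int_t^1\omega^2\leq1$ for all $t<1$. Suppose that $g=\omega\psi$ extends to a non-zero function in $C^1[0,1]$ with $g(1)=0$. Then every self-timed swimmer obeys
\begin{equation}\label{eq:vt}
V\geq\frac{\big(\int_0^1\dd t\,ug\big)^2}{W/2+\int_0^1\dd t\,\dot g^2}.
\end{equation}
For the constant flow $u=1$ and every $W\geq0$,
\begin{equation}\label{eq:sandwich}
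\frac1{3W+12}\leq\Vs(W)\leq\frac1{W+12}.
\end{equation}
\end{theorem}

To prove Eq.~\eqref{eq:vt}, insert $u=v-\dot{\bar x}$ and integrate by parts. Equation~\eqref{eq:tur} and the Cauchy--Schwarz inequality give
\[
\Big|\int_0^1ug\Big|=\Big|\int_0^1(vg+\bar x\dot g)\Big|\leq\int_0^1\Big(|\omega|\sqrt{Q\Var X_t}+|\bar x\dot g|\Big)\leq\sqrt V\,\Big[\int_0^1(\omega^2Q+\dot g^2)\Big]^{1/2}.
\]
Exchanging the order of integration shows that $\int_0^1\omega^2Q=\frac12\int_0^1\dd t\,\sigma\dot\psi^2\int_t^1\omega^2\leq W/2$, as required.

For $u=1$, put $r=1-t$ and choose $\omega=\sqrt6\,r^{5/2}$ and $\psi=r^{-3/2}-r^{-1/2}$. The hypothesis holds because $\dot\psi\,(\int_t^1\omega^2)^{1/2}=(3r^{1/2}-r^{3/2})/2$ lies in $[0,1]$. Then $g=\sqrt6\,t(1-t)$, which yields the lower bound in Eq.~\eqref{eq:sandwich}. For the upper bound, take a single state with steps $\pm h$ at rates $D/h^2\pm v/(2h)$, and start at $X_0=(1-v)/2$. Its inaccuracy is $D+(1-v)^2/12$, and its cost tends to $v^2/D$ as $h\to0$. Optimising $v$ and $D$ gives $1/(W+12)$, the static front of Ref.~\cite{WP}.

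Thus, in a constant flow, no internal machinery can save more than two thirds of the work of the best static protocol, at any accuracy.

\bigskip
\noindent\textit{Wind-Up Swimmer -} For large budgets the front can be determined precisely. Define
\begin{equation}
R(t)=\int_t^1\dd t'\,u(t')^2,\qquad N=\int_0^1\dd t\,\sqrt{R(t)},\qquad M=\int_0^1\frac{\dd t}{\sqrt{R(t)}}.
\end{equation}
If $u(1)\neq0$, then $R(t)$ lies between two positive multiples of $1-t$, and $M$ is finite. With $\phi$ and $\Phi$ the standard Gaussian density and distribution function, let
\begin{equation}
\kappa=\int_{-\infty}^\infty\dd z\,\frac{\phi(z)^2}{\Phi(z)}\simeq0.903.
\end{equation}

\begin{theorem}\label{thm:main}
Let $u\in C^2[0,1]$ be not identically zero. Then $W\Vs(W)\to2N^2$ as $W\to\infty$. If in addition $u(1)\neq0$, then
\begin{equation}\label{eq:main}
\Vs(W)=\frac{2N^2}{W}-\kappa\,u(1)^2\Big(\frac{2NM}{W}\Big)^{3/2}+o(W^{-3/2}).
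\end{equation}
Both asymptotic formulas are attained by swimmers whose network is a chain obeying detailed balance and whose position is a function of the internal state.
\end{theorem}

The leading-order lower bound follows from Theorem~\ref{thm:all}. Take $\psi=\int_0^t(R+c)^{-1/2}$ with $c>0$, and $\omega=\chi u$ with a smooth cutoff $0\leq\chi\leq1$ that vanishes only at $t=1$. This gives $\liminf W\Vs\geq2(\int_0^1\chi u^2\psi)^2$. As $\chi\to1$, the integral tends to $\int_0^1R/\sqrt{R+c}$, which tends to $N$ as $c\to0$.

The swimmer that attains the bound resembles the toy boat. Its internal state $Z_t$ starts at $0$ and takes small steps, with mean velocity $1$ and state-dependent diffusivity
\begin{equation}
D(z)\simeq\frac{\lambda}{4\sqrt{R(z)}},\qquad\lambda\simeq\frac{4N}W.
\end{equation}
It is driven by a stored energy with slope $-1/D(z)$. In a constant flow this energy is $W(1-z)^{3/2}$ to leading order. The state $Z_t$ is both the fuel gauge and the swimmer's estimate of the time, and the position is geared to it as
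\begin{equation}\label{eq:gear}
X_t=y(Z_t)-u(1)\,\eps\,f\Big(\frac{1-Z_t}{\eps}\Big),\qquad f=\frac\phi\Phi,\qquad\eps^2=\frac{\lambda M}2.
\end{equation}
The second term, which is omitted if $u(1)=0$, is a soft stop. Near the end, $Z_t$ has spread $\eps$. If it reads close to $1$ while the task is still running, it is more likely to be fast than slow, and the swimmer should hold back. Appendix~\ref{app:wind} specifies the network and computes its cost and inaccuracy.

The main difficulty is to show that no other network gains more from the end of the interval. Equation~\eqref{eq:tur} controls only variances, whereas $\kappa$ depends on the whole shape of the distribution. Appendix~\ref{app:lower} closes this gap by a rigidity argument. A nearly optimal swimmer must almost saturate the Cram\'er--Rao inequality during some short window before the end. This forces its internal state to carry the same information about time as one Gaussian reading. Because the rates are constant, the later dynamics can only degrade that information.

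\bigskip
\noindent\textit{Internal Versus External Clock -} For externally timed swimmers, the optimisation of Ref.~\cite{WP} gives
\begin{equation}\label{eq:ext}
\lim_{W\to\infty}W\Ve(W)=2\Ne^2,\qquad\Ne=\int_0^1\dd t\,\sqrt{1-t}\,|u(t)|.
\end{equation}
Appendix~\ref{app:ext} derives this limit, together with the next term for $u=1$. We can now compare the two fronts.

\begin{corollary}
Let $u$ be as in Theorem~\ref{thm:main}. As $V\to0$, the ratio of the least self-timed cost to the least externally timed cost tends to $N^2/\Ne^2$. If $|u|$ is not constant, this limit is below $1$ for non-increasing $|u|$ and above $1$ for non-decreasing $|u|$. For $u=1$,
\begin{align}
\Vs(W)&=\frac8{9W}-\kappa\Big(\frac8{3W}\Big)^{3/2}+o(W^{-3/2}),\label{eq:selfconst}\\
\Ve(W)&=\frac8{9W}-\frac23\Big(\frac8{3W}\Big)^{3/2}+o(W^{-3/2}),\label{eq:extconst}
\end{align}
and $\Vs(W)<\Ve(W)$ for all sufficiently large $W$.
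\end{corollary}

The statement on monotone flows follows by comparing $R(t)$ with $(1-t)u(t)^2$; the inequality is strict near $t=0$. Equation~\eqref{eq:selfconst} is Eq.~\eqref{eq:main} with $N=2/3$ and $M=2$. The last claim needs $\kappa>2/3$, which can be checked without numerical integration. The Cauchy--Schwarz inequality gives
\[
e=\Big(\int\dd z\,e^{-z}\phi\Big)^2\leq\kappa\int\dd z\,e^{-2z}\Phi=\frac{\kappa e^2}2,
\]
so $\kappa\geq2/e>2/3$.

Neither kind of timing is within a fixed factor of the other. For $u=(1-t)^k$ with a positive integer $k$, the cost ratio is $1/(2k+1)$, so a linearly decaying flow already makes self-timing three times cheaper. For $u=t^k$, the ratio grows like $2k^2/\pi$. In a constant flow, the work saved by self-timing at equal inaccuracy is asymptotic to $8(\kappa-2/3)/\sqrt{3V}\simeq1.09\,V^{-1/2}$. This is a vanishing fraction of the total, but it diverges in units of $k_\mathrm{B}T$.

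These results have a simple explanation. Taking $\dot\psi=1/(\sigma+c)$ in Eq.~\eqref{eq:tur} and letting $c\to0$ gives the first of the two relations
\begin{equation}
\Var X_t\geq2v(t)^2\int_0^t\frac{\dd t'}{\sigma(t')}\quad\text{(self-timed)},\qquad
\Var X_t=2\int_0^t\dd t'\,\frac{v(t')^2}{\sigma(t')}\quad\text{(externally timed)}.
\end{equation}
The second holds for $v\neq0$, with $\sigma=v^2/D$. An externally timed swimmer accumulates errors in position, and they persist. A wind-up swimmer accumulates errors in time, and they matter only in proportion to the current speed of the target. In a constant flow the two mechanisms agree, and the ends of the interval decide. The external clock lets the swimmer drift for free at the start, which gives the coefficient $2/3$. The internal state lets it stop according to its own progress, which gives $\kappa$.

\bigskip
\noindent\textit{Conclusion -} We have found the high-accuracy cost of localisation in a known uniform flow for Markov swimmers that keep their own time. In a constant flow, the law $VW\simeq8/9$ that follows from the protocols of Ref.~\cite{WP} is also the sharp leading-order limit for every finite network with constant rates. Beyond leading order, a wind-up swimmer passes that benchmark even though it pays for its clock. This is consistent with the optimality established in Ref.~\cite{WP}, whose swimmer has no internal state correlated with its displacement.

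The lower bounds allow for slip, but the swimmer that attains them is idealised. It has of order $W^2$ states and moves without slip, like a tightly coupled motor on a filament carried by the flow. We have not determined the exact front at finite budget, or the budget at which self-timing starts to win in a constant flow. Inertial machinery lies outside our model and deserves separate study, since pendulum clocks can violate the uncertainty relation~\cite{Pendulum}.

\appendix

\section{Time-resolved uncertainty relation}\label{app:tur}

Here we prove Eq.~\eqref{eq:tur}. Fix $t>0$, and let $j_e=J_e-J_{\bar e}$ and $a_e=j_e/(J_e+J_{\bar e})\in[-1,1]$. On $[0,t]$, perturb the rates to $k_e(1+\nu\dot\psi a_e)$, keeping the law of $(S_0,X_0)$ fixed. The symbol $\partial_\nu$ denotes the derivative at $\nu=0$.

Since $J_ea_e-J_{\bar e}a_{\bar e}=j_e$, the perturbation at fixed $p$ adds $\nu\dot\psi j_e$ to each net flux. Hence
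\[
\frac{\dd}{\dd t}\partial_\nu p=(\partial_\nu p)K+\dot\psi\,\dot p,\qquad\partial_\nu p(0)=0.
\]
Because $K$ is constant, $\ddot p=\dot pK$, and the solution is $\partial_\nu p=\psi\dot p$. It follows that $\partial_\nu j_e=\dd(\psi j_e)/\dd t$. As $v=\frac12\sum_ed_ej_e$, integration gives $\partial_\nu\av{X_t}=\psi(t)v(t)$.

The rates are bounded, so we may also differentiate the path density. If $n_e$ counts the jumps along $e$, this gives $\partial_\nu\av{X_t}=\av{X_tA}$ with
\[
A=\sum_e\int_0^t\dot\psi\,a_e\big(\dd n_e-k_e\mathbf 1\{S_{t'}=i(e)\}\,\dd t'\big).
\]
This martingale has mean zero and variance $\int_0^t\dot\psi^2\sum_eJ_ea_e^2$. Applying $(J-J')^2/(J+J')\leq\frac12(J-J')\ln(J/J')$ to each pair $\{e,\bar e\}$ shows that $\sum_eJ_ea_e^2\leq\sigma/2$. Thus $\av{A^2}\leq Q(t)$, and the Cauchy--Schwarz inequality gives the first bound in Eq.~\eqref{eq:tur}.

Any function of the state is an admissible position on the same network. Choose the function $i\mapsto\dot p_i(t)/p_i(t)$, with $t$ fixed. At time $t$, its variance and its mean velocity both equal $I(t)$. The first bound then gives the second.

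\section{Constructing the wind-up swimmer}\label{app:wind}

Here we prove the upper bounds in Theorem~\ref{thm:main}. All limits are taken as $\lambda\to0$, and $C$ denotes constants that depend only on $u$. When $u(1)\neq0$, we rescale and possibly reflect space so that $u(1)=1$, which leaves the form of Eq.~\eqref{eq:main} unchanged. In that case we set
\begin{equation}\label{eq:psi}
\psi(t)=\frac\lambda2\int_0^t\frac{\dd t'}{\sqrt{R(t')}},\qquad\eps^2=\psi(1)=\frac{\lambda M}2.
\end{equation}
The ratio $\psi(t)/\eps^2$ is continuous and independent of $\lambda$.

\medskip\noindent\textit{The network.} Extend $u$ to a $C^2$ function on $[-1,2]$, and extend $y$ and $R$ by their defining integrals. Let $U=\max u^2$ and
\[
\delta=\lambda^{3/8},\qquad h=\lambda^2,\qquad\tilde R=R+2U\delta,\qquad D(z)=\frac{\lambda}{4\sqrt{\tilde R(z)}}.
\]
For $0\leq t\leq1$ and $|z-t|\leq\delta$, we have
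\begin{equation}\label{eq:compare}
R(t)+U\delta\leq\tilde R(z)\leq R(t)+3U\delta.
\end{equation}
In particular, $\lambda/C\leq D\leq D_+\equiv\lambda/(4\sqrt{U\delta})$ on $[-\delta,1+\delta]$. The states are the multiples of $h$ in this interval, and $Z_0=0$. Jumps $z\to z\pm h$ between states have the rates
\[
k_\pm(z)=\frac{D(z)}{h^2}\pm\frac1{2h},
\]
which are positive for small $\lambda$. The position is given by Eq.~\eqref{eq:gear}.

\medskip\noindent\textit{Cost.} The chain obeys detailed balance for an energy $E$ with
\[
E(z)-E(z+h)=\ln\frac{k_+(z)}{k_-(z)}+\ln\frac{k_-(z)}{k_-(z+h)}.
\]
The first term is $h/D(z)+O(h^3/\lambda^3)$. The sum of the second terms telescopes to $O(\ln\lambda^{-1})$. Since $1/D$ is monotone, comparing sum and integral gives $E(0)-E(z)=\int_0^z\dd z'/D+O(\ln\lambda^{-1})$ uniformly in $z$.

By Eq.~\eqref{eq:heat}, the cost is $\av{E(0)-E(Z_1)}+H(Z_1)$. Here $Z_1\leq1+\delta$ and $H(Z_1)=O(\ln\lambda^{-1})$. Moreover, $\int_1^{1+\delta}\dd z/D=O(\delta^{3/2}/\lambda)$. The cost is therefore at most
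\begin{equation}\label{eq:Wbar}
\overline W(\lambda)=\frac4\lambda\int_0^1\dd t\,\sqrt{\tilde R}+C\lambda^{-7/16}.
\end{equation}
This function is continuous and asymptotic to $4N/\lambda$. For a large budget $W$ we choose $\lambda$ with $\overline W(\lambda)=W$, so that $\lambda\sim4N/W$.

\medskip\noindent\textit{Timing error.} Let $T$ be the first time at which $|Z_t-t|\geq\delta/2$, and let $Y_t=Z_{t\wedge T}-t\wedge T$ for $t\leq1$. Before $T$, the chain is away from its ends, with drift exactly $1$ and variance rate exactly $2D(Z_t)$. Hence $Y$ is a martingale with $|Y_t|\leq\delta$. For real $a$, so is
\begin{equation}\label{eq:expmart}
\exp\Big[aY_t-\int_0^{t\wedge T}\dd t'\,\Lambda_a(Z_{t'})\Big],\qquad\Lambda_a=\sum_\pm k_\pm\big(e^{\pm ah}-1\mp ah\big).
\end{equation}
For $|a|h\leq1$ we have $\Lambda_a=a^2D[1+O(|a|h)]$ and $0\leq\Lambda_a\leq2a^2D$. Taking $a=\pm\delta/(8D_+)$ and using Markov's inequality gives
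\[
\Pr(T\leq1)\leq2e^{-\delta^2/(32D_+)}\leq2\exp(-\lambda^{-1/16}/C).
\]
This is smaller than every power of $\lambda$. The position~\eqref{eq:gear} is bounded uniformly in $\lambda$, because $f(z)\leq C(1+|z|)$. We may thus replace $Z_t$ by $t+Y_t$ when computing $V$.

The variance $\gamma(t)=\av{Y_t^2}$ is at most $2\int_0^t\dd t'\av{D(t'+Y_{t'})}$. By Eq.~\eqref{eq:compare}, $|D''(z)|\leq CD(t)/\tilde R(t)^2$ for $|z-t|\leq\delta$. A Taylor expansion using $\av{Y_t}=0$, followed by an exchange of integrals, gives
\begin{equation}\label{eq:gamma}
\int_0^1\dd t\,u^2\gamma\leq\frac\lambda2\int_0^1\dd t\,\frac R{\sqrt{\tilde R}}\Big[1+\frac{C\gamma}{\tilde R^2}\Big].
\end{equation}

\medskip\noindent\textit{Leading order.} Let $V_0$ be the inaccuracy for the position $y(Z_t)$, without the soft stop. Since $\gamma\leq2D_+$, we have $\gamma/\tilde R^2=O(\lambda^{1/16})$. The right side of Eq.~\eqref{eq:gamma} is then at most $\lambda N/2+o(\lambda)$. The remainder $y(t+Y_t)-y(t)-uY_t$ has mean square at most $C\delta^2\gamma=o(\lambda)$. Hence $V_0\leq\lambda N/2+o(\lambda)=2N^2/W+o(1/W)$. This argument does not require $u(1)\neq0$.

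\medskip\noindent\textit{Second order.} Now let $u(1)=1$. Before $T$, Eq.~\eqref{eq:compare} gives
\[
\frac{\lambda}{2\sqrt{R(t)+3U\delta}}\leq2D(Z_t)\leq\dot\psi(t).
\]
Consequently $\gamma\leq\eps^2$. On the event $T>1$, we also have $2\int_0^tD(Z_{t'})\dd t'=\psi(t)+o(\lambda)$, uniformly in $t$ and in the path.

Apply Eq.~\eqref{eq:expmart} with $a/\eps$ in place of $a$, for any fixed real $a$. The upper bound on $D$ first gives $\av{e^{aY_t/\eps}}\leq e^{a^2}$ for small $\lambda$. By the Cauchy--Schwarz inequality, the event $T\leq1$ then contributes $o(1)$ to these exponential moments. Therefore
\begin{equation}\label{eq:clt}
\av{e^{aY_t/\eps}}\to\exp\Big[\frac{a^2}2\frac{\psi(t)}{\psi(1)}\Big]\qquad\text{uniformly in }t.
\end{equation}
Thus $Y_t/\eps$ is asymptotically a centred Gaussian, with convergence of all moments. In particular, $\av{Y_t^3}=o(\eps^3)$ and $\av{Y_t^4}=O(\eps^4)$, uniformly in $t$.

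We have $[y(t+Y)-y(t)]^2=u^2Y^2+u\dot uY^3+O(Y^4)$. Since $\int_0^1\tilde R^{-3/2}=O(\delta^{-1/2})$, the correction term in Eq.~\eqref{eq:gamma} is $O(\lambda^2\delta^{-1/2})=o(\eps^3)$. Together with Eq.~\eqref{eq:Wbar}, this gives
\begin{equation}\label{eq:V0}
V_0+\frac{\lambda^2W}8\leq\frac\lambda2\int_0^1\dd t\Big(\frac R{\sqrt{\tilde R}}+\sqrt{\tilde R}\Big)+o(\eps^3)=\lambda N+o(\eps^3).
\end{equation}
For the last step, note that the integrand exceeds $2\sqrt R$ by $(\sqrt{\tilde R}-\sqrt R)^2/\sqrt{\tilde R}\leq4U^2\delta^2\tilde R^{-3/2}$. This contributes $O(\lambda\delta^{3/2})=O(\lambda^{25/16})$. As $\lambda N-\lambda^2W/8\leq2N^2/W$ for every $\lambda$, Eq.~\eqref{eq:V0} implies $V_0\leq2N^2/W+o(\eps^3)$.

It remains to add the soft stop. Put $t=1-\eps\theta$ and $G=Y_t/\eps$. Then
\[
\frac{V-V_0}{\eps^3}=\int_0^{1/\eps}\dd\theta\av{f(\theta-G)^2-2f(\theta-G)\,\frac{y(t+\eps G)-y(t)}\eps}+o(1).
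\]
We have $0<f(z)\leq Ce^{-z}$ for all $z$, and the difference quotient is at most $C|G|$ in modulus. By Eq.~\eqref{eq:clt}, the average is bounded by $Ce^{-\theta}$. For fixed $\theta$, it converges to $\av{f(\theta-G)^2-2Gf(\theta-G)}$ with a standard Gaussian $G$. Now use $\int_0^\infty\dd\theta\,\phi(\theta-z)=\Phi(z)$ and $\int_0^\infty\dd\theta\,(\theta-z)\phi(\theta-z)=\phi(z)$. Dominated convergence yields
\[
\frac{V-V_0}{\eps^3}\to\int\dd z\,\big(f^2\Phi-2f\phi\big)=-\kappa.
\]
Since $\eps^2\sim2NM/W$, this is the upper bound in Eq.~\eqref{eq:main}.

\section{Second-order lower bound}\label{app:lower}

Here we prove the lower bound in Eq.~\eqref{eq:main}. We keep $u(1)=1$ and the definitions~\eqref{eq:psi}. Let $F=V+\lambda^2W/8$, which is the utility of Ref.~\cite{WP} with trade-off parameter $\alpha=\lambda^2/8$. We show that every sequence of self-timed swimmers, with $\lambda\to0$, satisfies
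\begin{equation}\label{eq:goal}
\liminf\frac{F-\lambda N}{\eps^3}\geq-\kappa.
\end{equation}
Choosing $\lambda=4N/W$ for the budget $W$ then gives the claim. We may restrict to a subsequence that attains the lower limit, and assume that $F\leq\lambda N$ along it.

The proof draws on three ideas from statistics. Equality in the Cram\'er--Rao bound characterises exponential families~\cite{Wijsman}. Local estimation problems can be compared with a Gaussian shift, as in the theory of H\'ajek and Le Cam~\cite{vdV}. The least Gaussian estimation error is given by Brown's identity~\cite{Brown}, which Bickel used with cosine-squared weights~\cite{Bickel}. We prove the versions that we need.

\medskip\noindent\textit{Step 1: Recording the position.} We first reduce to swimmers whose position is a function of the state. Let $[y_-,y_+]$ be the range of $y$, let $\ell=y_+-y_->0$, and take $0<\eta<\ell$.

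For a large integer $n$, put $h=3\ell/n$. Round $X_0$ and all $d_e$ towards zero to multiples of $h$. Add to the initial position an independent shift, uniform on $\{0,h,\dots,(n'-1)h\}$ with $n'=\lceil\eta/h\rceil\leq n$. The resulting position $\tilde X_t$ differs from $X_t$ by at most $\eta+h(1+\mathcal N)$, where $\mathcal N$ is the number of jumps in $[0,1]$. As $\av{\mathcal N^2}<\infty$, we can choose $n$ so that the root mean square difference is at most $2\eta$.

Let $O_t$ be $\tilde X_t$ modulo $3\ell$. The pair $(S_t,O_t)$ is again a jump process on a finite network, with the rates $k_e$. Define a new position $X_t'$ by taking the representative of $O_t$ in $[y_--\ell,y_++\ell)$ and projecting it onto $[y_-,y_+]$. If $\tilde X_t$ lies in the larger interval, the projection cannot increase its distance from $y(t)$. Otherwise, $|\tilde X_t-y(t)|\geq\ell\geq|X'_t-y(t)|$. The new inaccuracy therefore obeys $\sqrt{V'}\leq\sqrt V+2\eta$.

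The heat term in Eq.~\eqref{eq:heat} is unchanged, so the new cost obeys
\[
W'-W=H(O_1|S_1)-H(O_0|S_0)\leq\ln n-\ln n'\leq\ln(3\ell/\eta).
\]
With $\eta=\lambda^2$, the utility increases by at most $O(\lambda^2\ln\lambda^{-1})=o(\eps^3)$. From now on we may assume that $X_t=X(S_t)$ and $F\leq\lambda N+o(\eps^3)$.

\medskip\noindent\textit{Step 2: Separating the end of the interval.} The score $s_t=\dot p_{S_t}(t)/p_{S_t}(t)$ satisfies $\av{s_t}=0$, $\av{s_t^2}=I$ and $\av{X_ts_t}=u+\dot{\bar x}$. Define
\[
\mathcal V(t)=\av{(X_t-y)^2},\qquad\Delta(t)=\av{(X_t-y-u\psi s_t)^2}\geq\bar x^2.
\]
Expanding the square and using $\psi^2I\leq Q$ from Eq.~\eqref{eq:tur} gives, for $0<t<1$,
\begin{equation}\label{eq:pointwise}
\mathcal V+u^2Q\geq\Delta+2u^2\psi+2u\psi\dot{\bar x}.
\end{equation}
Our choice of $\psi$ gives $\int_0^1u^2Q=\frac12\int_0^1R\dot\psi^2\sigma=\lambda^2W/8$ and $\int_0^12u^2\psi=2\int_0^1R\dot\psi=\lambda N$. In particular, $F=\int_0^1(\mathcal V+u^2Q)$.

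Fix $L\geq1$. Until Step 5, error terms may depend on $L$ and $u$, but never on the size of the network. Put $t_1=1-L\eps$. Define $\chi(t)=1$ for $t\leq t_1$, and for $0\leq\theta\leq L$ let
\[
\chi(t_1+\eps\theta)=\cos\frac{\pi\theta}{2L},\qquad w(\theta)=\sin^2\frac{\pi\theta}{2L}.
\]
Multiply Eq.~\eqref{eq:pointwise} by $\chi^2$ and integrate. Since $\psi(0)=\chi(1)=0$, the last term becomes
\[
-2\int_0^1\chi\bar x\,\Gamma\geq-\frac12\int_0^1\chi^2\Delta-2\int_0^1\Gamma^2,\qquad\Gamma=2\dot\chi u\psi+\chi\frac{\dd(u\psi)}{\dd t}.
\]
On $[t_1,1]$ we have $u\to1$ and $\psi/\eps^2\to1$ uniformly. The square of the first term of $\Gamma$ therefore integrates to $[\pi^2/(2L)+o(1)]\eps^3$. The square of the second integrates to $O(\eps^4\ln\eps^{-1})$, because $\dot\psi^2\leq C\lambda^2/(1-t)$ and $\chi^2\leq C\min\{1,(1-t)/\eps\}$. Also, $\int_0^12(1-\chi^2)u^2\psi=[L+o(1)]\eps^3$. Adding the part of $F$ with weight $1-\chi^2$, we obtain
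\begin{equation}\label{eq:master}
\frac{F-\lambda N}{\eps^3}\geq\frac1{2\eps^3}\int_0^{t_1}\dd t\,\Delta+\int_0^L\dd\theta\,w(\theta)\frac{(\mathcal V+u^2Q)(t_1+\eps\theta)}{\eps^2}-L-\frac{\pi^2}L-o(1).
\end{equation}

\medskip\noindent\textit{Step 3: Finding a Gaussian window.} The left side of Eq.~\eqref{eq:master} is bounded above, and both integrals are non-negative. Hence $\int_0^{t_1}\Delta=O(\eps^3)$. The interval $[1-\sqrt\eps,t_1]$ contains of order $\eps^{-1/2}$ disjoint windows of length $L\eps$. On one of them, $[t_0,t_0+L\eps]$, the integral of $\Delta$ is $o(\eps^3)$. Set
\[
q_\theta(i)=p_i(t_0+\eps\theta),\qquad\zeta_i=\frac{X(i)-y(t_0)}\eps.
\]
Let $\mathbb E$ denote the average with $\theta$ uniform on $[0,L]$ and $i$ distributed according to $q_\theta$. By the choice of window, $(X-y-u\psi s)/\eps$ tends to zero in mean square under $\mathbb E$. Also, $[y(t_0+\eps\theta)-y(t_0)]/\eps\to\theta$ uniformly. Solving for the score gives
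\begin{equation}\label{eq:score}
\partial_\theta\ln q_\theta(i)=c(\theta)(\zeta_i-\theta)+\rho_\theta(i),\qquad\mathbb E|\rho|\to0,
\end{equation}
where $c=\eps^2/(u\psi)\to1$ uniformly.

Differentiate $\sum_iq_\theta(i)\tanh(\zeta_i-\theta)$ using Eq.~\eqref{eq:score}, and integrate over $\theta$. The result is
\[
\mathbb E\big[c\,(\zeta-\theta)\tanh(\zeta-\theta)\big]\leq\frac2L+1+\mathbb E|\rho|.
\]
Since $|z|\leq1+z\tanh z$, it follows that $\mathbb E|\zeta-\theta|=O(1)$. We can therefore absorb $(c-1)(\zeta-\theta)$ into $\rho$ and take $c=1$ in Eq.~\eqref{eq:score}. Variation of constants then gives, for each fixed $A>0$,
\begin{equation}\label{eq:tilt}
\sup_{0\leq\theta\leq L}\;\sum_{i:\,|\zeta_i|\leq A}\Big|q_\theta(i)-q_0(i)e^{\theta\zeta_i-\theta^2/2}\Big|\leq Le^{LA}\,\mathbb E|\rho|\to0.
\end{equation}

Pass to a subsequence along which the law of $\zeta$ under $q_0$ converges vaguely to a measure $\mu$. By Eq.~\eqref{eq:tilt}, its law under $q_\theta$ converges vaguely to $e^{\theta\zeta-\theta^2/2}\mu(\dd\zeta)$, which has mass at most $1$. The bound $\mathbb E|\zeta|=O(1)$ and Markov's inequality show that this mass averages to $1$ over $\theta$. Thus
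\[
\int e^{\theta\zeta}\mu(\dd\zeta)=e^{\theta^2/2}\qquad\text{for almost every }\theta\in(0,L).
\]
By analyticity and uniqueness of Laplace transforms, $\mu$ is the standard Gaussian measure. In particular, $\zeta-\theta$ converges in distribution to a standard Gaussian under $\mathbb E$.

\medskip\noindent\textit{Step 4: Carrying the information forward.} We now bound the two terms with weight $w$ in Eq.~\eqref{eq:master}. The function $Q$ is non-decreasing, so $Q(t_1)\geq\psi^2I$ everywhere in the window of Step 3. Averaging over that window gives
\[
\frac{Q(t_1)}{\eps^2}\geq[1-o(1)]\,\mathbb E(\zeta-\theta+\rho)^2\geq1-o(1).
\]
The last inequality is Fatou's lemma for convergence in distribution. Since $\int_0^Lw=L/2$, the term containing $Q$ is at least $L/2-o(1)$.

For the term containing $\mathcal V$, we use that the rates are constant. We have $p(t_1+\eps\theta)=q_\theta P$, where the stochastic matrix $P=e^{(t_1-t_0)K}$ does not depend on $\theta$. With $b_j=[X(j)-y(t_1)]/\eps$,
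\[
\frac{\mathcal V(t_1+\eps\theta)}{\eps^2}=\sum_{i,j}q_\theta(i)P_{ij}\,[b_j-\theta+o(1)]^2,
\]
where the error is uniform in $\theta$ and independent of $i$ and $j$. Use $(z+z')^2\geq(1-|z'|)z^2-|z'|$, and replace $b_j$ by the best value for each $i$. This gives
\[
\int_0^L\dd\theta\,w\,\frac{\mathcal V(t_1+\eps\theta)}{\eps^2}\geq[1-o(1)]\sum_i\min_b\int_0^L\dd\theta\,w(\theta)(b-\theta)^2q_\theta(i)-o(1).
\]
Each minimum is attained in $[0,L]$, where $(b-\theta)^2\leq L^2$. Keep only the states with $|\zeta_i|\leq A$ and apply Eq.~\eqref{eq:tilt}. Up to $o(1)$, their contribution is $\sum_{|\zeta_i|\leq A}q_0(i)\mathcal B(\zeta_i)$, where
\[
\mathcal B(\zeta)=\min_b\int_0^L\dd\theta\,w(\theta)(b-\theta)^2e^{\theta\zeta-\theta^2/2}
\]
is continuous and non-negative. Let first $\lambda\to0$ and then $A\to\infty$. The lower limit of the term containing $\mathcal V$ is at least $\int\dd\zeta\,\mathcal B\phi$.

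To evaluate this integral, let $m(\zeta)=\int_0^L\dd\theta\,w(\theta)\phi(\zeta-\theta)$. The minimiser is $b=\zeta+m'/m$, and
\[
\mathcal B(\zeta)\phi(\zeta)=\int_0^L\dd\theta\,w(\theta)(\zeta-\theta)^2\phi(\zeta-\theta)-\frac{m'(\zeta)^2}{m(\zeta)}.
\]
Hence $\int\mathcal B\phi=L/2-\mathcal J_L$, with $\mathcal J_L=\int m'^2/m$. Inserting both bounds into Eq.~\eqref{eq:master} yields
\begin{equation}\label{eq:JL}
\liminf\frac{F-\lambda N}{\eps^3}\geq-\mathcal J_L-\frac{\pi^2}L.
\end{equation}

\medskip\noindent\textit{Step 5: Widening the window.} Integration by parts gives
\[
m'(\zeta)=\int_0^L\dd\theta\,w'(\theta)\phi(\zeta-\theta)-\phi(\zeta-L).
\]
By the Cauchy--Schwarz inequality, the squared norm of the first term in $L^2(\dd\zeta/m)$ is at most $\int_0^Lw'^2/w=\pi^2/(2L)$. The squared norm of the second is $\int\dd z\,\phi(z)^2/m(L-z)$, where
\[
m(L-z)=\int_0^L\dd r\,\cos^2\Big(\frac{\pi r}{2L}\Big)\phi(r-z).
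\]
As $L\to\infty$, this increases to $\Phi(z)$. For $L\geq1$ it is at least $\phi(|z|+1)/2$, so dominated convergence applies, and the second squared norm tends to $\kappa$. The triangle inequality now gives $\limsup_{L\to\infty}\mathcal J_L\leq\kappa$. Letting $L\to\infty$ in Eq.~\eqref{eq:JL} proves Eq.~\eqref{eq:goal}.

\section{Externally timed protocols}\label{app:ext}

Here we derive Eqs.~\eqref{eq:ext} and~\eqref{eq:extconst}. For $u=1$ they describe the solution of Ref.~\cite{WP} at large cost. As in that work, minimising $F=V+\lambda^2W/8$ pointwise over $D$ gives
\[
F=\int_0^1\dd t\Big[\bar x^2+2(1-t)D+\frac{\lambda^2v^2}{8D}\Big]\geq\int_0^1\dd t\,\big[\bar x^2+\lambda\sqrt{1-t}\,|v|\big].
\]
Let $g$ be Lipschitz, with $g(0)=0$ and $|g|\leq\sqrt{1-t}$. Bound $\sqrt{1-t}\,|v|$ below by $g(u+\dot{\bar x})$, integrate by parts, and complete the square in $\bar x$. The result is
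\begin{equation}\label{eq:dual}
F\geq\lambda\int_0^1\dd t\,ug-\frac{\lambda^2}4\int_0^1\dd t\,\dot g^2.
\end{equation}

Take $\lambda=4\Ne/W$, let $W\to\infty$, and then let $g$ approximate $\operatorname{sign}(u)\sqrt{1-t}$ in $L^1$. This gives $\liminf W\Ve\geq2\Ne^2$. The protocol with $\bar x=0$ and $D=\lambda|u|/(4\sqrt{1-t})$ has cost $W$ and inaccuracy $2\Ne^2/W$, which proves Eq.~\eqref{eq:ext}.

For $u=1$ we have $\lambda=8/(3W)$. Choose
\[
g(t)=\Big[1-\big(1-t/\sqrt\lambda\big)_+^2\Big]\min\Big\{\sqrt{1-t},\,\frac{1-t}{\sqrt\lambda}\Big\},
\]
where $(\cdot)_+$ is the positive part. Then $\int_0^1g=\frac23-\frac13\sqrt\lambda+O(\lambda)$ and $\int_0^1\dot g^2=4/(3\sqrt\lambda)+O(\ln\lambda^{-1})$. Equation~\eqref{eq:dual} gives $V\geq\frac13\lambda-\frac23\lambda^{3/2}-O(\lambda^2\ln\lambda^{-1})$.

Conversely, start at $X_0=\sqrt\lambda$ and drift with $v=D=0$ until $t=\sqrt\lambda$. Afterwards take $v=1$ and $D\propto(1-t)^{-1/2}$, normalised so that the cost is $W$. This protocol has
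\[
V=\frac{\lambda^{3/2}}3+\frac8{9W}\big(1-\sqrt\lambda\big)^3=\frac\lambda3-\frac23\lambda^{3/2}+O(\lambda^2),
\]
which proves Eq.~\eqref{eq:extconst}.

\end{document}
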